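# LEARNING THE NASH SOLUTION OF A QUADRATIC GAUSSIAN GAME WITHOUT LEARNING THE OPPONENT'S COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players repeat a quadratic game with private Gaussian measurements, which are correlated and have a nonsingular joint covariance. We ask how fast they can approach equilibrium if neither, while following the prescribed scheme, is to learn anything further about the other's cost. On any compact set of games with a unique linear equilibrium, the disclosure can be made arbitrarily small in total variation, with convergence at the rate $t^{-1/2}$ up to logarithms. The covariance need not be known. If some player has at least as many decision variables as measurements, the exponent is sharp: square summable errors on a neighborhood of a game disclose half of the interaction coefficients almost everywhere near it. If both players have fewer and the covariance is known, then near almost every game private convergence can be faster than any power of $t$.

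**Key words.** Nash equilibrium, adaptive games, canonical correlation, privacy

**AMS subject classifications.** 91A26, 91A27, 93E35, 94A60

## 1. Introduction

This paper asks whether two players can learn a Nash equilibrium without learning each other's cost, and how fast. The game is the repeated stochastic quadratic game of Papavassilopoulos [1]. In each period player $i$ receives $n_i$ private Gaussian measurements and chooses $m_i$ decision variables. He knows his own cost and sees all past decisions.

We assume that the two players' measurements are correlated, with nonsingular joint covariance. The game lies in a given compact set of games having a unique linear equilibrium, and both players follow the prescribed scheme. A scheme is called $\eta$-private if any change in the opponent's cost that preserves the equilibrium changes the law of everything a player ever sees by at most $\eta$ in total variation. We prove three results.

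1. For every $\eta>0$ there is an $\eta$-private scheme with error $O(t^{-1/2}(\log t)^C)$. It needs neither a stability condition nor knowledge of the cross-covariance.
2. If $m_1<n_1$, $m_2<n_2$ and the covariance is known, then near almost every game the error can be reduced to $O(\exp(-t^c))$.
3. If $m_i\ge n_i$ for some $i$, no scheme with square summable errors on a neighborhood of a game is $\eta$-private for $\eta<1/2$, even when the covariance is known.

The question comes from the view of decentralization taken in [1], under which controllers should not need to know one another's objectives. The schemes of that paper accordingly avoid estimating the opponent's parameters. But a scheme may disclose what it does not estimate: each move of a deterministic best response iteration is an exact linear equation in the mover's parameters. For a single controller, an adaptive law can converge although its parameter estimates are inconsistent [2]. We seek the stronger property that no estimator does much better than one that is told the equilibrium.

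Recent work on learning against unknown opponents, such as [3], concerns convergence and not disclosure. Differentially private equilibrium seeking either gives up exact convergence [4] or restricts the pairs of games to be confused [5]. The impossibility results of [6] exploit games with different equilibria, and encrypted schemes [7] rest on computational assumptions. Without such assumptions, two parties with independent randomness can compute only special functions privately [8], [9]. Noisy correlated observations remove this obstacle [10], [11], provided they stay secret. Our difficulty is that the only such observations are the measurements, and equilibrium play may publish them. Secrecy must then be bought by departing from equilibrium. A trade between payoff and secret correlation appears, for another purpose, in [12]. We know of no earlier published result on the resulting limit to the speed of learning.

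In §2 we formulate the problem. Section 3 constructs the private schemes, and §4 proves the converse and combines the results. Conclusions follow in §5, and auxiliary lemmas are in the appendices.

## 2. The problem

The measurements $(y_{1t},y_{2t})\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, $t=1,2,\dots$, are independent over time and Gaussian, with mean zero and covariance
$$\Gamma=\begin{bmatrix}I&\Sigma\\ \Sigma'&I\end{bmatrix}.$$
The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $\Sigma$ are the canonical correlations. Player $i$ chooses $u_i\in\mathbb R^{m_i}$ and has the stage cost
$$J_i=E\left[\tfrac12u_i'u_i+u_i'R_iu_j+u_i'B_iy_i\right],\qquad j\ne i.$$
In the notation of [1], $B_i=S_iC_i'$ and $\Sigma=C_1C_2'$. We write $\theta_i=(R_i,B_i)$ and $R=(R_1,R_2)$.

The strategies $u_i=L_iy_i$ form a Nash equilibrium exactly when
$$r_1(L):=L_1+R_1L_2\Sigma'+B_1=0,\qquad r_2(L):=L_2+R_2L_1\Sigma+B_2=0. \tag{1}$$
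This is a linear system in the $d=m_1n_1+m_2n_2$ entries of $L=(L_1,L_2)$. In canonical coordinates its columns decouple, so its determinant is
$$\Delta(R_1,R_2)=\prod_l\det(I-\sigma_l^2R_1R_2). \tag{2}$$
A game $(\theta_1,\theta_2,\Sigma)$ is *regular* if $0<\sigma_1<1$ and $\Delta\ne0$. The solution of (1) is then denoted by $L^*$.

A *scheme* is a sequence of Borel maps
$$u_{it}=F_{it}(\theta_i,\omega_i,y_{i1},\dots,y_{it},H_{t-1}). \tag{3}$$
Here $\omega_1,\omega_2$ are independent private sources of randomness, and $H_t$ lists both players' decisions up to time $t$. The maps may be designed for a given set $\mathcal K$ of games. Let $H$ be the infinite history, and put
$$\varepsilon_{it}=u_{it}-L_i^*y_{it},\qquad D_T=\sum_{t\le T}\left(|\varepsilon_{1t}|^2+|\varepsilon_{2t}|^2\right).$$
We call $D_T$ the *total deviation*. Note that $\frac12E|\varepsilon_{it}|^2$ is the excess cost of $u_{it}$ against the opponent's equilibrium strategy.

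The *record* of player $i$ is $(\theta_i,\omega_i,(y_{it})_{t\ge1},H)$.

**DEFINITION.** A scheme is *$\eta$-private on $\mathcal K$* if, for $i=1,2$ and any two games in $\mathcal K$ with the same $\theta_i$, $\Sigma$ and $L^*$, the probabilities of each event in the record of player $i$ differ by at most $\eta$.

Given $\Sigma$ and $L^*$, any $R_j$ is consistent with (1) for a suitable $B_j$. The definition therefore protects the whole matrix $R_j$, against unlimited computation and over the infinite horizon.

## 3. Private schemes

Let $\mathcal K$ be a compact set of regular games. Below, $C$ denotes constants depending only on $\mathcal K$, and distances between laws are in total variation.

The players keep a common estimate $\hat L$, initially zero. To *send a bit* at time $t$, player $i$ plays $\hat L_iy_{it}$ with its first coordinate moved to a nearest number $2^{-t}n$, where the integer $n$ has the parity of the bit. This changes his decision by at most $2^{-t}$.

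We use Lemma A1 of Appendix A. It allows the players to evaluate a Boolean circuit while disclosing essentially only its output, provided they hold polynomially many secret pairs of correlated Gaussian variables. The task is to obtain these pairs while staying near equilibrium.

**CASE 1. Arbitrary dimensions, unknown $\Sigma$.** Choose $\rho_0>0$ with $2\rho_0\le\sigma_1\le1-2\rho_0$ on $\mathcal K$. Time is divided into epochs $k=k_0,k_0+1,\dots$, with $k_0$ large. Each epoch has three phases.

*(a) Estimation.* For each pair $(p,q)$, during $2^k$ periods, player 1 sends the sign of his $p$th measurement and player 2 the sign of his $q$th. The product of these signs has mean $(2/\pi)\arcsin\Sigma_{pq}$. Inverting this relation at the empirical mean and rounding to $k$ binary places gives a common estimate $\hat\Sigma$. By Hoeffding's inequality,
$$|\hat\Sigma-\Sigma|_\infty\le2k2^{-k/2} \tag{4}$$
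except with probability $Ce^{-k^2/2}$. Let $w_1,w_2$ be leading left and right unit singular vectors of $\hat\Sigma$, and let $\hat\Gamma$ be $\Gamma$ with $\hat\Sigma$ in place of $\Sigma$.

*(b) Extraction.* This phase has $N_k$ blocks of $\ell=2^k$ periods, where $N_k\le k^C$ is fixed in (c). Put $M=k^2N_k$. For each block, player $i$ privately draws one vector $\xi_i\sim N(0,I)$, and throughout the block he plays
$$u_{it}=\hat L_i\tilde y_{it},\qquad \tilde y_{it}=y_{it}+M\ell^{-1/2}\xi_i. \tag{5}$$
He also forms the block sum $Y_i=\ell^{-1/2}\sum_ty_{it}$. The block supplies the pair $(w_1'Y_1,w_2'Y_2)$.

*(c) Computation.* Let $\lambda_k$ be the least integer power of two that is at least $k^52^{-k/2}$. Consider a circuit whose inputs are $\theta_1,\theta_2$ rounded to $k$ binary places. It solves (1) by Cramer's rule, with $\hat\Sigma$ in place of $\Sigma$, and rounds the solution to $k$ places. Call the result $\bar L$, with $\bar L=0$ if the system is singular. The circuit outputs $\bar L+U$, where $U$ is uniform on $2^{-k}\mathbb Z^d\cap[0,\lambda_k)^d$.

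This circuit has size at most $k^C$. The players evaluate it $k$ times by Lemma A1, with $\delta=k^{-4}$ and with fresh pairs and coins each time. This takes fixed numbers $N_k\le k^C$ of pairs and at most $k^C$ of periods. The new $\hat L$ is the coordinatewise median of the outputs, projected onto a fixed cube containing all equilibria of $\mathcal K$.

*Convergence.* Suppose (4) holds. By compactness,
$$|\bar L-L^*|_\infty\le Ck2^{-k/2}. \tag{6}$$
Each $Y=(Y_1,Y_2)$ has law $N(0,\Gamma)$. Since $\Gamma$ is uniformly nonsingular, this law is within $Ck2^{-k/2}$ of $N(0,\hat\Gamma)$. Under the latter, the pair $(w_1'Y_1,w_2'Y_2)$ has unit variances and correlation $\|\hat\Sigma\|\in[\rho_0,1-\rho_0]$. It is also independent of the components of $Y_1,Y_2$ orthogonal to $w_1,w_2$.

By Lemma A1, each output is therefore within $2\lambda_k$ of $L^*$ in every coordinate, except with probability $2k^{-4}$. Given $\hat\Sigma$, the outputs are independent. At least half of them fail with probability at most $2^k(2k^{-4})^{k/2}$. Hence, at the end of epoch $k$,
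$$P\left(|\hat L-L^*|_\infty>2\lambda_k\right)\le C4^{-k}. \tag{7}$$

During epoch $k+1$,
$$|\varepsilon_{it}|\le|\hat L-L^*|\,|y_{it}|+k^C2^{-k/2}|\xi_i|+2^{-t}, \tag{8}$$
where the middle term occurs only in phase (b). Since $\hat L$ is bounded and independent of $y_{it}$, we obtain $E|\varepsilon_{it}|^2\le k^C2^{-k}$. By the Borel–Cantelli lemma, almost surely the event in (7) occurs only finitely often, and eventually $|y_{it}|\le\log t$ and $|\xi_i|\le k$. Finally, $2^k\le t\le k^C2^k$ in this epoch. The error is thus $O(t^{-1/2}(\log t)^C)$, both in root mean square and almost surely.

*Privacy.* Fix $i$. Condition on everything before epoch $k$ and on a phase (a) satisfying (4). In each block,
$$\tilde y_{it}=\left(y_{it}-\ell^{-1/2}Y_i\right)+\ell^{-1/2}\left(Y_i+M\xi_i\right). \tag{9}$$
The first terms, for both players and all times in the block, are jointly independent of $(Y,\xi)$. Player $i$'s measurements and $\xi_i$ can be recovered from $Y_i$ and his $\tilde y_{it}$. So his record of the block is a function of $\hat L$, $Y_i$ and both players' $\tilde y$.

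We now make four successive changes in the law of the epoch.

1. Replace $Y+M\xi$ by $M\xi$ in (9). The laws of $(Y,Y+M\xi)$ and $(Y,M\xi)$ differ by at most $E|Y|/M$, so the total change is at most $CN_k/M=Ck^{-2}$. The $\tilde y$ are now independent of the $Y$.
2. Replace the covariance of each $Y$ by $\hat\Gamma$. The change is at most $CN_kk2^{-k/2}$. The pairs are now independent of all the other variables from which the record of phase (b) is formed.
3. Replace each evaluation by its simulation from Lemma A1. The change is at most $k^{-3}$.
4. In each output, replace $\bar L$ by $L^*$ rounded to $k$ places. By (6), the change is at most $Ck\cdot k2^{-k/2}/\lambda_k\le Ck^{-3}$.

The measurements in phases (a) and (c) have a law depending only on $\Sigma$. The decisions there are functions of these measurements, $\hat L$ and the bits. After the four changes, player $i$'s record of the epoch is therefore generated from $\theta_i,\Sigma,L^*$ and the previous $\hat L$ alone. That estimate is a function of his earlier record.

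Including the failure of (4), the error in epoch $k$ is at most $Ck^{-2}$. Coupling the epochs successively shows that the infinite record is within $C\sum_{k\ge k_0}k^{-2}$ of a law depending only on $(\theta_i,\Sigma,L^*)$. We choose $k_0$ to make this at most $\eta/2$, and obtain the following result.

**THEOREM 1.** *Let $\mathcal K$ be a compact set of regular games, in which $\Sigma$ may vary. There is $C$ such that, for every $\eta>0$, some scheme is $\eta$-private on $\mathcal K$ and satisfies*
$$|\varepsilon_{it}|=O\left(t^{-1/2}(\log t)^C\right),\qquad i=1,2,$$
*almost surely and in root mean square, for every game in $\mathcal K$. In particular, $ED_T=O((\log T)^{2C+1})$.*

**CASE 2. Correlation that survives equilibrium play.** Let $\Sigma$ be fixed and $m_i<n_i$ for both players. For $u=(L_1y_1,L_2y_2)$, the residual $y-E[y\mid u]$ is independent of $u$. It is a nondegenerate Gaussian vector on $\ker L_1\times\ker L_2$, whose inverse covariance is the restriction of the quadratic form $\Gamma^{-1}$. Let $\rho(L)<1$ be the largest canonical correlation between its two components. The function $\rho$ is continuous where both $L_i$ have full row rank.

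Suppose that throughout $\mathcal K$ each $L_i^*$ has rank $m_i$ and $\rho(L^*)>0$. Decrease $\rho_0$ so that $2\rho_0\le\rho(L^*)\le1-2\rho_0$ on $\mathcal K$. We modify the scheme as follows.

Phase (a) is omitted, with $\hat\Sigma$ equal to $\Sigma$ rounded to $k$ places. Whenever $\rho(\hat L)\notin[\rho_0,1-\rho_0]$, the estimate is reset to zero, for which $\rho(0)=\sigma_1$. Phase (b) consists of $N_k$ single periods in which $u_{it}=\hat L_iy_{it}$ exactly. After such a period each player can compute his own component of the residual. The first pair of canonical variates of the residual is used in (c).

This pair is independent of the decisions and of all the remaining canonical coordinates. The privacy proof therefore applies with changes 1 and 2 omitted. For large $k_0$ an accurate estimate is never reset, so (7) still holds. The middle term of (8) disappears, and now $t\le k^C$ in epoch $k$. This proves the next theorem.

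**THEOREM 2.** *Let $\mathcal K$ be a compact set of regular games with a common $\Sigma$, on which $\operatorname{rank}L_i^*=m_i<n_i$ for $i=1,2$ and $\rho(L^*)>0$. There is $c>0$ such that, for every $\eta>0$, some scheme is $\eta$-private on $\mathcal K$ and satisfies $|\varepsilon_{it}|=O(\exp(-t^c))$, almost surely and in root mean square, for every game in $\mathcal K$.*

*Remark 1.* When $m_i<n_i$ for both players, the hypotheses hold on an open set of costs of full measure. Let $\Phi\neq0$ be the off-diagonal block of $\Gamma^{-1}$ and put $\Pi_i=I-L_i'(L_iL_i')^{-1}L_i$. Then $\rho(L)=0$ exactly when the rational function $\Pi_1\Phi\Pi_2$ vanishes. It does not vanish identically: take $v_1'\Phi v_2\ne0$ and full rank matrices with $L_iv_i=0$. For fixed $R$ with $\Delta\ne0$, the map $(B_1,B_2)\mapsto L^*$ is a linear isomorphism, which proves the claim.

*Remark 2.* The shift (5) hides only the sum of a block of measurements. Its contribution to the total deviation is of order $M^2$ however long the block is, and this is the source of the exponent $1/2$. The use of the noise $U$ to hide an approximation error is taken from [13].

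## 4. Schemes with finite total deviation

Fix $\Sigma$ and suppose that $m_1\ge n_1$, the case $m_2\ge n_2$ being symmetric. Let $\mathcal K=\mathcal K_1\times\mathcal K_2$ consist of regular games, where $\mathcal K_i$ is a closed ball of positive radius in the space of $\theta_i$. Consider any scheme with $D_\infty<\infty$ almost surely for almost every game in $\mathcal K$.

Let $P$ be the law of the whole process when $\theta=(\theta_1,\theta_2)$ is uniform on $\mathcal K$. Then $L^*$ has a density, so $L_1^*$ is almost surely injective. We say that a finite measure *splits given $G$* if, after normalization, it makes $R_1$ and $R_2$ conditionally independent given $G$. We will find a weight $W>0$ for which both $WP$ and $|\Delta|^{-1}WP$ split given $(H,L^*)$.

*Removing the correlation.* Let $\Omega=(I-\Sigma'\Sigma)^{-1/2}$. For a pair of matrices $A=(A_1,A_2)$ of the same size as $L$, define
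$$\zeta_s=\Omega(y_{2s}-\Sigma'y_{1s}),\qquad e_s(A)=\Omega\Sigma'(y_{1s}-A_1^+u_{1s}),$$
$$W_t(A)=\exp\Big(-\sum_{s\le t}\left[e_s(A)'\zeta_s+|e_s(A)|^2\right]\Big),$$
where $A_1^+$ is the pseudoinverse. The vector $\zeta_s$ is standard Gaussian. It is independent of $\theta,\omega_1,\omega_2,y_{1s}$ and the earlier measurements, which together determine $u_{1s}$. Thus, whenever $A$ is a function of $\theta$,
$$EW_t(A)^2=1. \tag{10}$$

The sequence $e_s(L^*)=-\Omega\Sigma'(L_1^*)^+\varepsilon_{1s}$ is square summable, so the local martingale $\sum e_s(L^*)'\zeta_s$ converges. With (10), this gives
$$W_t(L^*)\to W\in(0,\infty)\quad\text{almost surely and in }L^1(P). \tag{11}$$

Let $X_i^t=(\theta_i,\omega_i,y_{i1},\dots,y_{it})$. Let $\tilde P$ be the law obtained by using the same maps (3) with independent standard Gaussian measurements. On the first $t$ periods, $dP/d\tilde P$ is a constant multiple of $\prod_s\exp(\frac12|y_{2s}|^2-\frac12|\zeta_s|^2)$. Completing the square gives
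$$W_t(A)\frac{dP}{d\tilde P}=\text{const}\cdot\prod_{s\le t}e^{-|e_s(A)|^2/2}\;\prod_{s\le t}e^{\left(|y_{2s}|^2-|\Omega(y_{2s}-\Sigma'A_1^+u_{1s})|^2\right)/2}. \tag{12}$$
The first product is a function of $(X_1^t,H_t,A)$ and the second of $(X_2^t,H_t,A)$.

*The first splitting.* For fixed $R$, the linear map $L^*\mapsto(B_1,B_2)$ has Jacobian $|\Delta(R)|$. Under $|\Delta|^{-1}\tilde P$, the density of $(R_1,R_2,L^*)$ is therefore proportional to
$$\mathbf 1_{\mathcal K_1}(R_1,-L_1^*-R_1L_2^*\Sigma')\;\mathbf 1_{\mathcal K_2}(R_2,-L_2^*-R_2L_1^*\Sigma).$$
So $X_1^t$ and $X_2^t$ are conditionally independent given $L^*$ under this measure. By (12) and Lemma B1, $|\Delta|^{-1}W_t(L^*)P$ splits given $(H_t,L^*)$. Since $|\Delta|^{-1}$ is bounded on $\mathcal K$, (11) and Lemma B2 with $\gamma_t=0$ show that
$$|\Delta|^{-1}WP\ \text{ splits given }(H,L^*). \tag{13}$$

*The second splitting.* Here we cannot condition on $L^*$ at a finite time, because doing so creates dependence. Instead we use the fact that each player can estimate his own equilibrium gain unusually well. Put
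$$\Lambda_{it}=\Big(\sum_{s\le t}u_{is}y_{is}'\Big)\Big(\sum_{s\le t}y_{is}y_{is}'\Big)^{-1},\qquad \Lambda_t=(\Lambda_{1t},\Lambda_{2t}).$$
For every $s_0$, the Cauchy–Schwarz inequality and the law of large numbers give
$$\limsup_t\ t^{-1/2}\Big|\sum_{s\le t}\varepsilon_{is}y_{is}'\Big|\le\Big(n_i\sum_{s>s_0}|\varepsilon_{is}|^2\Big)^{1/2}.$$
Hence $\sqrt t\,(\Lambda_t-L^*)\to0$ almost surely. We can therefore choose deterministic $\gamma_t>0$ such that
$$\sqrt t\,\gamma_t\to0,\qquad \delta_t:=(\Lambda_t-L^*)/\gamma_t\to0\ \text{ in probability}. \tag{14}$$

The residual $r_i(L^*+z)$ is linear in $z$. Choose $c_0$ so that $|r_i(L^*+z)|\le c_0$ on $\mathcal K$ whenever $|z|_\infty\le1$. Adjoin a variable $A\in\mathbb R^d$ and define
$$d\nu_t=(2\gamma_t)^{-d}\,W_t(A)\prod_{i=1}^2\mathbf 1\left\{|A_i-\Lambda_{it}|_\infty\le\gamma_t,\ |r_i(A)|\le c_0\gamma_t\right\}dP\,dA.$$
The indicators confine $A$ to a bounded set, and the $i$th is a function of $(X_i^t,H_t,A)$. By (12) and Lemma B1, $\nu_t$ splits given $(H_t,A)$.

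Substitute $A=L^*+\gamma_tz$. The density of $\nu_t$ with respect to $dP\,dz$ becomes
$$2^{-d}\,W_t(L^*+\gamma_tz)\,\mathbf 1\{|z-\delta_t|_\infty\le1\}\prod_{i=1}^2\mathbf 1\{|r_i(L^*+z)|\le c_0\}. \tag{15}$$
Since (1) is uniformly invertible on $\mathcal K$, the last product confines $z$ to a fixed bounded set. By (10), the densities (15) are bounded in $L^2$.

Fix $z$. The pseudoinverse is smooth at injective matrices, so
$$e_s(L^*+\gamma_tz)-e_s(L^*)=G_tu_{1s},$$
where $G_t$ is a function of $\theta$ and is almost surely $O(\gamma_t)$. Since $\sum_{s\le t}|u_{1s}|^2=O(t)$, (14) gives $\sum_{s\le t}|G_tu_{1s}|^2\to0$. This sum is the predictable variation of $\sum_{s\le t}(G_tu_{1s})'\zeta_s$, which therefore tends to zero in probability. It follows that $W_t(L^*+\gamma_tz)\to W$ in probability.

Thus (15) converges in measure to $2^{-d}W\mathbf 1\{|z|_\infty\le1\}$, and by the $L^2$ bound it converges in $L^1$. Under the limit measure, $z$ is independent of the original process. Lemma B2 now gives
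$$WP\ \text{ splits given }(H,L^*). \tag{16}$$

*Comparison of the two splittings.* By (16), the conditional law of $R$ given $(H,L^*)$ under $WP$ is a product $\pi_1\otimes\pi_2$. By (13), $|\Delta|^{-1}(\pi_1\otimes\pi_2)$ is also a product measure. Hence $|\Delta|$ is almost everywhere a function of $R_1$ times a function of $R_2$.

Let $V_i=V_i(H,L^*)$ be the support of $\pi_i$, taken empty on the exceptional null set. Since $W>0$, we have $R\in V_1\times V_2$ almost surely under $P$. The function $\Delta$ is continuous and has constant sign on $\mathcal K$, so
$$\Delta(R_1,R_2)\,\Delta(\bar R_1,\bar R_2)=\Delta(R_1,\bar R_2)\,\Delta(\bar R_1,R_2)\qquad\text{for all }R_i,\bar R_i\in V_i. \tag{17}$$
If $m_1=m_2=1$, then $n_1=1$ and $\Delta=1-\sigma_1^2R_1R_2$. In that case (17) reads $(R_1-\bar R_1)(R_2-\bar R_2)=0$, so one of the $V_i$ is a single point.

In general, the mixed Hessian $\partial_1\partial_2\log|\Delta|$ is a pairing between two spaces of dimension $m_1m_2$, and depends rationally on $R$. By (2),
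$$\log\Delta=-\Big(\sum_l\sigma_l^2\Big)\operatorname{tr}(R_1R_2)+O(|R|^4),$$
so the pairing is nondegenerate at $R=0$. It is therefore defined and nondegenerate outside a proper algebraic set $\mathcal E$, which depends only on $\Sigma$ and the dimensions.

The polynomial identity (17) extends to the real Zariski closures of $V_1$ and $V_2$. Each closure is a finite union of smooth semialgebraic manifolds [14, §2.9]. Suppose a product $\mathcal M_1\times\mathcal M_2$ of these contains a point outside $\mathcal E$. Near that point, $\log|\Delta|$ is on this product a function of $R_1$ plus a function of $R_2$. The two tangent spaces are then orthogonal for a nondegenerate pairing, whence
$$\dim\mathcal M_1+\dim\mathcal M_2\le m_1m_2.$$
In particular, $V_1\times V_2$ is a Lebesgue null set.

*Failure of privacy.* Use $(R_1,R_2,L^*)$ as coordinates for games, and choose a product of open balls $O_1\times O_2\times O$ inside $\mathcal K$. Draw $R_i,\bar R_i\in O_i$ and $L^*\in O$ independently and uniformly.

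Replacing $R_j$ by $\bar R_j$ changes neither $L^*$ nor the other player's cost. In the changed game, $\bar R_j\in V_j(H,L^*)$ almost surely. If the scheme is $\eta$-private, this event has probability at least $1-\eta$ in the original game, for each $j$. But in the original game $\bar R$ is independent of $(H,L^*)$, so the two events occur together with probability zero. Thus $\eta\ge1/2$, and we have established the following converse.

**THEOREM 3.** *Fix $\Sigma$, and suppose that $m_i\ge n_i$ for some $i$. Let $\mathcal K$ be a product of two closed balls of costs, of positive radii, consisting of regular games. Suppose a scheme has $D_\infty<\infty$ almost surely for almost every game in $\mathcal K$. Then there are sets $V_1,V_2$, determined by $(H,L^*)$, such that for almost every game, almost surely:*

*(i) $(R_1,R_2)\in(V_1\times V_2)\setminus\mathcal E$, and this set lies in a semialgebraic set of dimension at most $m_1m_2$, half the number of entries of $R$;*

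*(ii) if $m_1=m_2=1$, one of the $V_i$ is a point, so that $(H,L^*)$ determines one player's cost exactly.*

*Moreover, the scheme is not $\eta$-private on $\mathcal K$ for any $\eta<1/2$.*

The value $1/2$ is attained. Player 1 announces a fair coin toss, and the player it selects plays the entries of his $\theta_i$ one after another. The other player, who has meanwhile played zero, solves (1) and announces $L^*$ in the same way. Both then play the equilibrium, so $D_\infty<\infty$. With probability $1/2$, a given player discloses nothing except $L^*$.

Combining this observation with Theorems 1–3 and Remark 1 gives the main result.

**THEOREM.** *Fix $\Sigma$ with $0<\sigma_1<1$. For almost every pair of costs, and every sufficiently small product $\mathcal K$ of closed balls centered there, the following hold.*

*(i) Among schemes with $D_\infty<\infty$ almost surely throughout $\mathcal K$, the infimum of the attainable privacy levels $\eta$ is $0$ if $m_1<n_1$ and $m_2<n_2$, and is $1/2$ otherwise.*

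*(ii) Let $0<\eta<1/2$. The supremum of the exponents $a$ for which an $\eta$-private scheme has errors $O(t^{-a})$ throughout $\mathcal K$ is infinite if $m_1<n_1$ and $m_2<n_2$, and is $1/2$ otherwise. This holds for both almost sure and root mean square rates.*

*Remark 3.* Theorem 3 assumes no smoothness, stationarity or bound on memory. Its proof is unchanged if the players also exchange arbitrary messages, which are then included in $H$.

*Remark 4.* Lower bounds on the correlated randomness needed for private evaluation of finite functions are given in [15]. Mixed Hessians are used in [16], [17] to count the messages of smooth finite protocols. In our problem the measurements supply infinitely much correlation, and the protocol is infinite and only measurable. The weight $W$ shows that fast play leaves too little of that correlation secret.

## 5. Conclusions

Private measurements allow two players to learn an equilibrium while learning almost nothing else about each other's cost. When one player's equilibrium decision reveals his measurements, this requires infinite total deviation, and polylogarithmic growth suffices. We have not determined the exact order between these bounds. The schemes of §3 have large constants. Like those of [1], they are not claimed to be equilibria of the repeated game, and privacy against a player who abandons the scheme remains to be studied.

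## Appendix A

The following lemma is a Gaussian version of known constructions. Its first step is oblivious transfer from noise [10], [11], and its second is circuit evaluation on shared bits [18], [19].

**LEMMA A1.** *Fix $0<\rho_0<1/2$. Consider a Boolean circuit of size $s$ whose inputs are a string $x_1$ held by player 1, a string $x_2$ held by player 2, and fair random bits. Suppose the players hold the respective components of independent centered Gaussian pairs with unit variances and correlation $\rho\in[\rho_0,1-\rho_0]$.*

*For $0<\delta<1/2$ there is a procedure using at most $(s/\delta)^{C(\rho_0)}$ pairs and exchanged bits, whose output $o$ is determined by those bits, with the following property. For each $i$, the joint law of $o$ and everything player $i$ sees is within $\delta$ of a law in which $o$ has the circuit's output distribution and his view is generated from $(x_i,o,\rho)$ alone.*

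*Proof.* A *box* gives bits $(a,\alpha)$ to player 1 and $(b,\beta)$ to player 2, uniformly distributed subject to $\alpha\oplus\beta=ab$. We first construct a box with error $O(\epsilon)$.

A pair has density $f(v)f(w)e^{\kappa vw}$, where $f$ is even and $\kappa=\rho/(1-\rho^2)\ge\rho_0$. Put $\tau^2=1+\rho_0^{-1}\log(1/\epsilon)$ and $h=\epsilon/\tau$. A trial uses two pairs $(v_0,w_0)$ and $(v_1,w_1)$. Player 1 accepts if $|v_0|,|v_1|\in[\tau,\tau+h]$. Player 2 accepts if $|w_b|\in[\tau,\tau+h]$ and $|w_{1-b}|\le h$ for some $b\in\{0,1\}$. They announce whether they accept.

Let $s_0,s_1,\beta$ be the sign bits of $v_0,v_1,w_b$. When both accept,
$$\kappa(v_0w_0+v_1w_1)=\pm\kappa\tau^2+O(\epsilon),$$
with the plus sign exactly when $\beta=s_b$. Let $\mu$ be the law with density proportional to $f(v_0)f(v_1)f(w_0)f(w_1)$ on the acceptance set. Under $\mu$, the bits $s_0,s_1,b,\beta$ are fair and independent, and independent of $(|v_0|,|v_1|,|w_b|,w_{1-b})$.

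The law of an accepted trial is thus within $O(\epsilon+e^{-2\kappa\tau^2})=O(\epsilon)$ of $\mu$ conditioned on $\beta=s_b$. Under that conditioned law, setting $\alpha=s_0$ and $a=s_0\oplus s_1$ gives a box independent of the remaining data.

The acceptance probability is at least $ch^4e^{-C\tau^2}\ge\epsilon^{C'}$. Run $\lceil\epsilon^{-C'-1}\rceil$ trials and use the first accepted one, or zeros if there is none. The latter event has probability at most $\epsilon$. Given its index, the selected trial is independent of all the others. Taking $\epsilon$ to be a small multiple of $\delta/s$, we may assume, at total error $\delta$, that the players hold $2s$ independent exact boxes together with independent side information.

Write the circuit with NOT, XOR and AND gates. Represent each wire as the XOR of two shares, one for each player. A private input is shared as itself and zero, and a random input as two fresh private coins. NOT and XOR gates are evaluated locally.

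An AND gate requires shares of two products $xy$, with $x$ known to player 1 and $y$ to player 2. Using a fresh box, they announce $x\oplus a$ and $y\oplus b$. They take the shares
$$x(y\oplus b)\oplus\alpha\qquad\text{and}\qquad(x\oplus a)b\oplus\beta,$$
whose XOR is $xy$. At the end they exchange their shares of the output.

Condition on all inputs and coins and on one player's halves of the boxes. The bits he receives at the gates are then independent and fair, since each is masked by a fresh bit of the opponent. The circuit's random inputs are independent of his own coins. The last message is the XOR of $o$ with his own output shares. His view can therefore be generated as claimed. □

## Appendix B

The first lemma is the familiar fact that public discussion preserves conditional independence; compare [20].

**LEMMA B1.** *Let $X_1,X_2$ be conditionally independent given $A$ under a finite measure $\mu$, and let each $u_{is}$, $s\le t$, be a function of $(X_i,H_{s-1})$. Let $f_i\ge0$ be a function of $(X_i,H_t,A)$, with $0<\int f_1f_2\,d\mu<\infty$. Then $X_1,X_2$ are conditionally independent given $(H_t,A)$ under $f_1f_2\mu$.*

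*Proof.* Suppose that under $\mu$ the conditional law given $(H_{s-1},A)$ is a product. Conditioning further on $(u_{1s},u_{2s})$ conditions each factor on a function of its own variable, and leaves a product. By induction this holds at time $t$. Multiplying by $f_1f_2$ and normalizing again leaves a product. □

**LEMMA B2.** *Let finite measures $\nu_t$ converge in total variation to $\nu\ne0$. Suppose that $z$ is independent of $(R,H,L^*)$ under normalized $\nu$, and that $\gamma_t\to0$. If $\nu_t$ splits given $(H_t,L^*+\gamma_tz)$ for all large $t$, then $\nu$ splits given $(H,L^*)$.*

*Proof.* Normalize the measures, and put $\mathcal G_t=\sigma(H_t,L^*+\gamma_tz)$ and $\mathcal G=\sigma(H,L^*)$. Let $f$ be a function of $R$ with $|f|\le1$, and let $\bar f=E_\nu[f\mid\mathcal G]$. By the independence of $z$,
$$E_\nu[f\mid\mathcal G_t]=E_\nu[\bar f\mid\mathcal G_t].$$
The function $\bar f$ is an $L^1(\nu)$ limit of bounded functions $\psi(H_s,L^*)$ that are continuous in their second argument. Each of these is the $L^1(\nu)$ limit of $\psi(H_s,L^*+\gamma_tz)$, which is $\mathcal G_t$-measurable for $t\ge s$. Hence $E_\nu[f\mid\mathcal G_t]\to\bar f$ in $L^1(\nu)$.

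Choose a version $g_t$ of $E_{\nu_t}[f\mid\mathcal G_t]$ with $|g_t|\le1$. For every $\mathcal G_t$-measurable $\chi$ with $|\chi|\le1$,
$$\Big|\int\chi\,(g_t-f)\,d\nu\Big|=\Big|\int\chi\,(g_t-f)\,d(\nu-\nu_t)\Big|\le2\|\nu-\nu_t\|_1.$$
Thus $g_t\to\bar f$ in $L^1(\nu)$ as well.

For bounded $f_1(R_1)$ and $f_2(R_2)$, the identity
$$E_{\nu_t}[f_1f_2\mid\mathcal G_t]=E_{\nu_t}[f_1\mid\mathcal G_t]\,E_{\nu_t}[f_2\mid\mathcal G_t]$$
holds outside a set whose $\nu$-measure tends to zero. Passing to the limit proves the lemma. □
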